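# Iterated-Logarithm Bounds for $q$-Kernels and an $\Omega(n^{3/4}/\ln n)$ Bound for Quasi-Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-kernel of a directed graph is an independent set of centers from which every vertex can be reached in at most $q$ steps. Spiro asked for the least $c_{\delta,q}$ such that every $n$-vertex digraph with in-degrees at least $\delta$ has a $q$-kernel of size at most $c_{\delta,q}n$. For fixed $q\ge3$, the known bounds were roughly $1/\delta$ and $1/\sqrt\delta$. Using methods from the asymmetric $k$-center problem, we show that for every fixed $q\ge2$, as $\delta\to\infty$,
$$c_{\delta,q}=(1-\lambda+o(1))\,\frac{\ln^{(q-2)}\delta}{\delta}.$$
Here the logarithm is iterated $q-2$ times, and $\lambda\in[0,\frac12]$ is the unknown best constant in the large quasi-kernel conjecture. We also show that the least $q$ with $c_{\delta,q}=1/(\delta+1)$ is $\log^*\delta\pm O(1)$. The previous upper bound was linear in $\delta$.

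Finally, we prove that every digraph has a 2-kernel that reaches $\Omega(n^{3/4}/\ln n)$ vertices within one step, improving on $\Omega((n/\ln n)^{2/3})$. This gives the same improvement toward the small quasi-kernel conjecture of Erdős and Székely. Both conjectures remain open.

## 1 Introduction

Suppose $n$ stations are joined by one-way links, and we must make some of them into transmitters. Every station has to be reachable from a transmitter over at most $q$ links, and to avoid interference no link may join two transmitters. Such a choice is called a *$q$-kernel*. A directed triangle has no 1-kernel, but Chvátal and Lovász [6] proved that every digraph has a 2-kernel, also called a *quasi-kernel*. How many transmitters do we need if each station has at least $\delta$ incoming links?

Spiro [13] asked for the worst-case fraction $c_{\delta,q}$. The complete digraph on $\delta+1$ vertices shows that $c_{\delta,q}\ge1/(\delta+1)$. Boyer et al. [4] proved that $c_{\delta,q}\le1/(\lfloor\sqrt{\delta+1}\rfloor+1)$ for $q\ge3$, and that $c_{\delta,q}=1/(\delta+1)$ once $q\ge\lceil3\delta/2\rceil+1$.

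The case $q=2$ is much older. In 1976, Erdős and Székely [8] conjectured that a digraph without sources has a quasi-kernel of size at most $n/2$. This is the *small* quasi-kernel conjecture. Spiro's *large* quasi-kernel conjecture [13] says that every digraph has a quasi-kernel reaching $n/2$ vertices within one step. Reductions between the two appear in [1,12,13,14]. The best bounds we know of are due to Rutschmann [12]. He finds a quasi-kernel reaching $\Omega((n/\ln n)^{2/3})$ vertices within one step and, when there are no sources, one of size $n-\Omega((n/\ln n)^{2/3})$.

In this paper we view these as questions about asymmetric $k$-center. Placing $1/(\delta+1)$ of a center on each vertex gives a feasible solution to Archer's linear program [3]. Archer rounds such solutions with radius $O(\log^*k)$, building on the recursive covering of Panigrahy and Vishwanathan [11], and layered examples [5,9] show that this order is necessary. We use the same ideas to determine the price of independence. It costs exactly two levels of the iterated logarithm, and the leading constant is governed by the large quasi-kernel problem.

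Our bound for $q=2$ needs a different argument. If every quasi-kernel has few out-neighbors, we construct a long random sequence of centers that is covered by a much smaller set. The small set carries too little information to tell most centers from fresh samples of their conditional distributions. So it must cover these distributions too, and they are too spread out for that. Thus, as in [3], we measure progress by the fractional centers we cover.

## 2 Formal Definitions and Notation

Digraphs $G=(V,E)$ are finite and have no loops or parallel edges. Two-cycles are allowed, and $n=|V|$. For $S\subseteq V$, let $\Gamma_i^+(S)$ be the set of vertices reachable from $S$ in at most $i$ steps, and $\Gamma_i^-(S)$ the set of vertices that reach $S$ in at most $i$ steps. Both contain $S$. We write $\Gamma^\pm$ for $\Gamma_1^\pm$. The set $S$ *$i$-covers* $T$ if $T\subseteq\Gamma_i^+(S)$, and *covers* means 1-covers.

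A set is *independent* if it spans no edge and *acyclic* if it spans no directed cycle. A $q$-kernel is an independent set that $q$-covers $V$. Let $c_{\delta,q}$ be the least constant such that every digraph with all in-degrees at least $\delta$ has a $q$-kernel of size at most $c_{\delta,q}n$. Define
$$m(G)=\max\{|\Gamma^+(Q)|:Q\text{ is a 2-kernel of }G\},\qquad\lambda=\inf_G\frac{m(G)}{|V(G)|}.$$
Regular tournaments show that $\lambda\le\frac12$. The large quasi-kernel conjecture says that $\lambda=\frac12$.

For $y\in\mathbb R_+^V$, write $y(S)=\sum_{v\in S}y_v$. We call $y$ a *fractional $i$-cover* of $X$, of *value* $y(V)$, if $y(\Gamma_i^-(v))\ge1$ for all $v\in X$. The $i$-fold iterated natural logarithm is $\ln^{(i)}$, with $\ln^{(0)}x=x$. Finally, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ down to at most 2.

## 3 Overview of the Results

The first two theorems describe how the number of centers falls as the radius grows. Their upper bounds are proved in Section 4 and their lower bounds in Section 5.

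**Theorem 1** *For every fixed $q\ge2$, as $\delta\to\infty$,*
$$c_{\delta,q}=(1-\lambda+o(1))\,\frac{\ln^{(q-2)}\delta}{\delta}.$$
*In particular, $c_{\delta,q}=\Theta(\ln^{(q-2)}\delta/\delta)$.*

**Theorem 2** *The least $q\ge2$ for which $c_{\delta,q}=1/(\delta+1)$ is $\log^*\delta\pm O(1)$.*

The third theorem is proved in Section 6, which does not depend on Sections 4 and 5.

**Theorem 3** *Every digraph $G$ on $n\ge2$ vertices has $m(G)=\Omega(n^{3/4}/\ln n)$. If $G$ has no sources, it has a 2-kernel of size at most $n-\Omega(n^{3/4}/\ln n)$.*

We use the following standard form of the Chvátal–Lovász argument (compare [12,14]). Applied inductively with $|A|=1$, it proves that 2-kernels exist.

**Lemma 4** *Let $A$ be acyclic and let $Q'$ be a 2-kernel of $G-\Gamma^+(A)$. Then $G$ has a 2-kernel that contains $Q'$ and covers $A$.*

*Proof.* The acyclic set $A\setminus\Gamma^+(Q')$ has an independent subset $K$ that covers it: repeatedly choose a source and delete it with its out-neighbors. No edge goes from $A$ to $Q'$ or from $Q'$ to $K$, so $Q'\cup K$ is independent. It covers $A$, and hence 2-covers $\Gamma^+(A)$. The other vertices are 2-covered by $Q'$. □

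**Remarks.** Since $\frac12\le1-\lambda\le1$, Theorem 1 gives $c_{\delta,q}$ unconditionally within a factor $2+o(1)$. For example, $c_{\delta,3}=\Theta(\ln\delta/\delta)$ and $c_{\delta,4}=\Theta(\ln\ln\delta/\delta)$. It also shows that, for any one $q$, the leading constant is $\frac12$ exactly when the large quasi-kernel conjecture holds. The case $q=2$ of Theorem 1 is close to the known reductions between the two conjectures, and our contribution is $q\ge3$. We do not determine $\lambda$, and Theorem 3 falls short of showing that $\lambda>0$.

## 4 Upper Bounds: Covering the Centers

### 4.1 Fixed Radius

We begin with the usual rounding of a fractional cover.

**Lemma 5** *Suppose $X$ has a fractional $i$-cover $y$ of value $p$, and $|X|\le xp$ with $x\ge1$. Then some set of at most $(1+\ln x)p$ vertices $i$-covers $X$.*

*Proof.* Choose each vertex $u$ independently with probability $1-x^{-y_u}\le y_u\ln x$. A vertex of $X$ fails to be $i$-covered with probability at most $1/x$. Adding the failures gives expected size at most $p\ln x+p$. □

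**Lemma 6** *For every digraph and every $w\in\mathbb R_+^V$, some 2-kernel $Q$ has $w(\Gamma^+(Q))\ge\lambda w(V)$.*

*Proof.* By scaling and continuity we may assume that the weights are positive integers. Replace each $v$ by $w_v$ pairwise non-adjacent copies. A 2-kernel $Q'$ of the new graph projects to a 2-kernel $Q$ of the old one, and $w(\Gamma^+(Q))\ge|\Gamma^+(Q')|$. □

*Proof of the upper bound in Theorem 1.* The constant vector $1/(\delta+1)$ is a fractional cover of $V$ of value $p=n/(\delta+1)$. Set $S_0=V$, $x_0=\delta+1$ and $x_{i+1}=1+\ln x_i$. Lemma 5 gives sets $S_i$ such that $S_{i+1}$ covers $S_i$ and $|S_i|\le x_ip$. For fixed $i$ we have $x_i=(1+o(1))\ln^{(i)}\delta$.

Give each vertex of $S_{q-2}$ a *parent* in $S_{q-1}$ that covers it, and weight each vertex by its number of children. By Lemma 6, the graph induced on $S_{q-2}\cup S_{q-1}$ has a 2-kernel $Q_0$ that covers the parents of at least $\lambda|S_{q-2}|$ children.

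For each covered parent, keep one vertex of $Q_0$ that covers it. For each child of an uncovered parent, keep one vertex of $Q_0$ that 2-covers the child. The kept vertices are independent and 2-cover $S_{q-2}$, so they form a $q$-kernel. Their number is at most $(x_{q-1}+(1-\lambda)x_{q-2})p$, and $x_{q-1}=o(x_{q-2})$. □

### 4.2 Reaching $n/(\delta+1)$ Centers

The numbers $x_i$ approach 1 but never reach it. As in the Reduce phase of [3,11], we first choose some special centers, so that the remaining vertices have a cheaper fractional 3-cover.

*Proof of the upper bound in Theorem 2.* Put $\Delta=\delta+1$, and call $v$ *tight* if $|\Gamma_3^-(v)|<\frac32\Delta$.

If $v$ is tight, a single vertex 2-covers $\Gamma^-(v)$. To see this, let $X=\Gamma_2^-(v)$. Each vertex of $X$ is covered by at least $\Delta$ vertices of $\Gamma_3^-(v)$, so some $u$ covers more than two thirds of $X$. It therefore misses fewer than $\Delta$ vertices of $X$. For $x\in\Gamma^-(v)$, the set $\Gamma^-(x)\subseteq X$ has at least $\Delta$ vertices, so it meets $\Gamma^+(u)$.

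Take a maximal family of tight vertices whose sets $\Gamma^-(v)$ are disjoint, and let $P$ be the union of these sets. Some set $C$ of at most $|P|/\Delta$ centers 2-covers $P$, and $P$ covers all tight vertices. Let $A=V\setminus\Gamma_3^+(P)$ and $p=(n-|P|)/\Delta$. Then $C$ 5-covers $V\setminus A$. A vertex $v\in A$ is not tight and has $\Gamma_3^-(v)\subseteq V\setminus P$. So constant vectors on $V\setminus P$ give $A$ a fractional cover of value $p$ and a fractional 3-cover of value $\frac23p$.

Start with $X=A$, which has at most $\Delta p$ vertices. In each round, replace $X$ by a cover or 3-cover of it from Lemma 5, and discard the vertices outside $A$. If the radii used so far sum to $\rho$, then by induction
$$V=\Gamma_\rho^+(X)\cup\Gamma_{\rho+5}^+(C).$$

Since $1+\ln x\le\log_2x$ for $x\ge10$, after $\log^*\delta+O(1)$ rounds of radius 1 we have $|X|\le2p=3\cdot\frac23p$. Four iterations of $x\mapsto1+\ln x$ take 3 below $\frac32$, so four rounds of radius 3 give $|X|\le p$. Now $|C\cup X|\le n/\Delta$. Any 2-kernel of the graph induced on $C\cup X$ is a $(\rho+7)$-kernel of $G$. □

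## 5 Lower Bounds: Ladders

### 5.1 Motivation and Description of Ladders

An *$h$-ladder* is a digraph with nonempty layers $L_0,\dots,L_h$, in which each edge goes from one layer to the next and each vertex outside $L_0$ has in-degree at least $\delta$. Its *cost* is the least size of a set from which all of $L_h$ is reachable. Costs add under disjoint union.

We adapt the layered gap examples of [5,9]. For a single step, the sharp constant goes back to Alon [2]. To keep it over several steps, we put almost all vertices in $L_0$.

Given integers $t\ge2$ and $g\ge1$, let $a_0=t/(t-1)$ and $b_0=D_0=t^2$, and define
$$a_{i+1}=4a_i^{D_i},\qquad b_{i+1}=\lceil4a_{i+1}b_i\rceil,\qquad D_{i+1}=2^{i+1}g\,b_{i+1}.$$
Then $b_{i+1}\ge2b_i$ and $a_i\le b_i$. Since $a_0^{D_0}\le e^{t+2}$, we have
$$b_1=O(t^2e^t),\qquad\ln b_{i+1}\le2^{i+1}g\,b_i\ln b_i\quad(i\ge1).\tag{1}$$

**Lemma 7** *For $h\ge1$ and all sufficiently large $k$, there is an $h$-ladder with cost greater than $kt$ and at most $k((1+1/g)\delta+2b_h)$ vertices.*

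*Proof.* Take sets $T_0,\dots,T_h$ of *types*, with $|T_i|=kb_i$. Each type in $T_{i+1}$ independently chooses a uniformly random $D_i$-subset of $T_i$ as its in-neighbors.

Fix $U\subseteq T_i$ of density at least $1/a_i$. For large $k$, a random $D_i$-subset lies in $U$ with probability at least $\frac12a_i^{-D_i}=2/a_{i+1}$. So the expected number of types with all their in-neighbors in $U$ is at least $2|T_{i+1}|/a_{i+1}\ge8|T_i|$. By the Chernoff bound, their density is below $1/a_{i+1}$ with probability at most $e^{-|T_i|}$. There are at most $2^{|T_i|}$ sets $U$, so we can fix the choices so that this happens for no $i$ and no $U$.

For $i<h$, replace each type in $T_i$ by $\lceil\delta/D_i\rceil$ copies. This gives the required in-degrees and size.

Given at most $kt$ vertices, choose for each a type in $T_0$ from which its own type is reachable. The unchosen types have density at least $1-1/t=1/a_0$. By induction, the types of $T_i$ that are unreachable from the chosen ones have density at least $1/a_i$. So the given vertices fail to reach some vertex of $L_h$. □

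### 5.2 Analysis of Ladders

*Proof of the lower bound in Theorem 2.* Take $t=4$, $g=1$ and $h=q$. By (1) and $b_i\ge2^{i+2}$, we have $b_{i+1}\le2^{b_i^3}$, and hence $b_{i+1}^4\le2^{b_i^4}$, for $i\ge1$. So there is an absolute constant $C$ such that $b_q\le\delta/4$ whenever $q\le\log^*\delta-C$.

Add to the ladder a complete digraph on $\delta+1$ vertices, with all edges from it to $L_0$. For large $k$, the result has at most $3k\delta$ vertices and all in-degrees at least $\delta$. The new vertices are at distance $q+1$ from $L_q$, so a $q$-kernel needs more than $4k$ vertices of the ladder. Thus $c_{\delta,q}\ge4/(3\delta)>1/(\delta+1)$. □

Write $\theta_h=\ln^{(h)}\delta/\delta$.

**Claim 8** *For fixed $h\ge0$, there are $h$-ladders whose cost per vertex is at least $(1-o(1))\theta_h$ as $\delta\to\infty$.*

*Proof.* For $h=0$, take one vertex. Otherwise fix $g\ge2$ and let $t=\lfloor(1-1/g)\ln^{(h)}\delta\rfloor$. For large $\delta$ we claim that
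$$b_i\le(\ln^{(h-i)}\delta)^{1-1/(2g)}\qquad(1\le i\le h).$$
For $i=1$ this follows from (1). If it holds for some $i<h$, then (1) gives $\ln b_{i+1}=o(\ln^{(h-i)}\delta)$, so it holds for $i+1$. Hence $b_h=o(\delta)$, and Lemma 7 gives cost per vertex at least $(\frac{g-1}{g+1}-o(1))\theta_h$. Since $g$ was arbitrary, the claim follows. □

We now hang two ladders from each vertex of a graph that nearly attains $\lambda$. The shorter ladder forces the centers in that graph to form a 2-kernel. The longer one charges for each vertex that they do not cover.

*Proof of the lower bound in Theorem 1.* Fix a small $\eta>0$ and a digraph $G_0$ on $n_0$ vertices with $m(G_0)\le(\lambda+\eta)n_0$. Let $\delta$ be large. Taking disjoint unions in Claim 8, we obtain:

- a $(q-2)$-ladder $\Lambda$ with $N\ge(\delta+1)/\eta$ vertices and cost at least $(1-\eta)\theta_{q-2}N$;
- if $q\ge3$, a $(q-3)$-ladder $\Lambda'$ with at most $\eta N$ vertices and cost at least $\eta\theta_{q-3}N/4$.

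Replace each vertex $v$ of $G_0$ by a complete digraph $K_v$ on $\delta+1$ vertices, and each edge $(u,v)$ by all edges from $K_u$ to $K_v$. Give each $v$ its own copy of each ladder, with all edges from $K_v$ to its first layer. The resulting graph has all in-degrees at least $\delta$ and at most $(1+2\eta)n_0N$ vertices.

Let $Q$ be a $q$-kernel, and let $Q_0=\{v:Q\cap K_v\ne\emptyset\}$. This set is independent in $G_0$. Suppose $v$ is at distance at least $d$ from $Q_0$, and consider an $h$-ladder attached to $v$. A path from $Q$ to its last layer either starts inside that ladder or has at least $d+1+h$ edges.

If $q=2$, then $Q_0$ is a 2-kernel of $G_0$, because no edge leaves a ladder. If $q\ge3$ and $Q_0$ is not a 2-kernel, take $d=3$ and $h=q-3$. Then $Q$ pays the cost of some copy of $\Lambda'$, which exceeds $\theta_{q-2}n_0N$ for large $\delta$.

If $Q_0$ is a 2-kernel, at least $(1-\lambda-\eta)n_0$ vertices are at distance 2 from it. Taking $d=2$ and $h=q-2$, we see that $Q$ pays the cost of $\Lambda$ for each of them. In all cases
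$$|Q|\ge(1-\lambda-\eta)(1-\eta)\,\theta_{q-2}\,n_0N.$$
Since $\eta$ was arbitrary, the theorem follows. □

## 6 Radius Two: Resample

### 6.1 Motivation and Description of Resample

Let $m=m(G)$. We may assume $m<n$. Let $k$ be the largest nonnegative multiple of 2400 with $(2k\ln n+1)m<n$, and put
$$r=\frac k6,\qquad t=\frac k{120},\qquad b=\frac k{800},\qquad\ell=\Big\lfloor\frac t{2000\ln n}\Big\rfloor,\qquad M=\frac{k\ell}{80}.$$
If $\ell=0$, then $k=O(\ln n)$ and so $m=\Omega(n/\ln^2n)$, which is more than we need. We therefore assume $\ell\ge1$. Our goal is to prove
$$m\ge k^2\ell/9600.\tag{2}$$

Call a set $I$ *light* if it is independent and $|\Gamma^+(I)|\le m$. Subsets of light sets are light. To *delete* a light set $I\subseteq R$ from $R$ means to replace $R$ by $R\setminus\Gamma^+(I)$. A set obtained from $V$ by deletions is *residual*. Residual sets are instances of Rutschmann's CL-subgraphs [12].

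The light sets used in a sequence of deletions are disjoint. Their union is acyclic, since no edge goes from an earlier one to a later one.

**Lemma 9** *If $R$ is a nonempty residual set and $A\subseteq R$ is acyclic, then some nonempty light subset of $R$ covers $A$. In particular, $|A|\le m$.*

*Proof.* Lemma 4, applied in $G[R]$, gives a 2-kernel $I$ of $G[R]$ that covers $A$. Applied in $G$, it extends $I$ to a 2-kernel of $G$. So $I$ is light. □

We first delete the light sets that are unusually large or that cover unusually many potential centers.

**Lemma 10** *There are a residual set $R_0$ and a nonempty $W\subseteq R_0$ such that $\{v\}$ is light for every $v\in W$, and every light $I\subseteq R_0$ satisfies*
$$|\Gamma^+(I)\cap W|\le\frac{|W|}k\qquad\text{and}\qquad|I|\le\frac m{k\ln n}.\tag{3}$$

*Proof.* Start with $R=V$, and always let $W=\{v\in R:\{v\}\text{ is light}\}$. While some light subset of $R$ violates (3), delete it.

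Deleting a violator of the first inequality multiplies $|W|$ by less than $1-1/k$, so this happens at most $k\ln n+1$ times. By Lemma 9 the deleted light sets have at most $m$ vertices in total, so at most $k\ln n$ of them violate the second inequality. Hence we remove at most $(2k\ln n+1)m<n$ vertices. The final set $R_0$ is nonempty, and by Lemma 9 so is $W$. □

A set has *depth at most $j$* if it can be obtained from $R_0$ by at most $j$ deletions. By (3), a set of depth at most $3r=k/2$ contains at least half of $W$. The next lemma, proved in Section 6.2, supplies random centers that are hard to predict and that usually avoid a prescribed set.

**Lemma 11** *Let $R$ have depth at most $r$, and let $Z\subseteq V$ with $|Z|<r^2\ell$. There is a distribution $\mathcal D(R,Z)$ on sequences $(x_1,\dots,x_\ell)\in R^\ell$ with the following properties.*

1. *The set $\{x_1,\dots,x_\ell\}$ is always light.*
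2. *Let $\pi_j$ be the conditional distribution of $x_j$ given $x_1,\dots,x_{j-1}$. For each $j$, with probability at least $6/7$ we have both $x_j\notin Z$ and $\pi_j(x_j)<1/M$.*

We think of $\pi_j$ as one unit of fractional centers. The procedure Resample (Figure 1) draws one real center and $b$ *probes* from each such unit. It then covers the real centers by a light set $Q$. We will show that most probes are distinct and that $Q$ covers most of them too.

> **Resample**
>
> $R\leftarrow R_0$, $A\leftarrow\emptyset$, $Z\leftarrow\emptyset$
> repeat $r$ times (each repetition is a *phase*)
> &emsp; fix the distribution $\mathcal D(R,Z)$
> &emsp; for $j=1,\dots,\ell$ (each iteration is a *step*)
> &emsp;&emsp; let $\pi_j$ be the conditional distribution of $x_j$ given $x_1,\dots,x_{j-1}$
> &emsp;&emsp; draw $x_j$ and $b$ probes independently from $\pi_j$
> &emsp; add $x_1,\dots,x_\ell$ to $A$, and delete $\{x_1,\dots,x_\ell\}$ from $R$
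> &emsp; add the probes of this phase to $Z$
> output a light set $Q\subseteq R_0$ that covers $A$

**Fig. 1.** The procedure Resample.

The procedure is well defined. The set $R$ always has depth at most $r$, and $|Z|\le r\ell b<r^2\ell$. The set $A$ is acyclic, so $Q$ exists by Lemma 9.

### 6.2 Constructing the Fractional Centers

We first arrange to avoid $Z$. The key point is that one deletion can remove all the centers used in $r$ deletions.

**Claim 12** *For $R$ and $Z$ as in Lemma 11, there is a set $R'\subseteq R$ of depth at most $3r$ whose light subsets all contain fewer than $\ell$ vertices of $Z$.*

*Proof.* Suppose not, and consider any $R''\subseteq R$ of depth at most $2r$. Starting from $R''$, we can perform $r$ trial deletions, each using a light set with at least $\ell$ vertices of $Z$. Together these sets form an acyclic subset of $R''$ containing at least $r\ell$ vertices of $Z$. By Lemma 9, a single light subset of $R''$ covers it.

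So one deletion from $R''$ removes at least $r\ell$ vertices of $Z$. Doing this $r$ times, starting from $R$, removes at least $r^2\ell>|Z|$ vertices of $Z$, a contradiction. □

*Proof of Lemma 11.* Take $R'$ from Claim 12, and let $\mu$ be the uniform distribution on $W\cap R'$. By (3),
$$\mu(\Gamma^+(I))\le2/k\qquad\text{for every light }I\subseteq R'.\tag{4}$$

Draw $v_1,\dots,v_t$ independently from $\mu$. Call an index $i$ *free* if $v_i\notin\Gamma^+(v_{i'})$ for all $i'\ne i$. Each $\{v_{i'}\}$ is light, so by (4) an index fails to be free with probability at most $2t/k=1/60$. The vertices with free indices form an independent set. By Lemma 9, some nonempty light $I\subseteq R'$ covers them.

For each free $i$, choose $x_i\in I$ that covers $v_i$. For the other indices, choose any $x_i\in I$. Now shuffle the $t$ pairs $(v_i,x_i)$ uniformly at random, and let $\mathcal D(R,Z)$ be the distribution of $(x_1,\dots,x_\ell)$. Property 1 is immediate.

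For property 2, fix $j\le\ell$ and let $Y=\{y:\pi_j(y)\ge1/M\}$. This set has at most $M$ elements and is determined by $x_1,\dots,x_{j-1}$. We must show that $\Pr[x_j\in Z\cup Y]\le1/7$.

We use a fingerprint argument in the manner of Kleitman and Winston [10]. For each possible value of $Y$ and each light $F\subseteq R'$ with $|F|\le2\ell$, define the *container*
$$B(Y,F)=\Gamma^+(F)\ \cup\ \bigcup\Big\{\Gamma^+(y):y\in Y,\ \mu\big(\Gamma^+(y)\setminus\Gamma^+(F)\big)\le\frac1{40M}\Big\}.$$
Every container has measure at most $2/k+1/40\le1/20$. The family of all containers is fixed before the $v_i$ are drawn, and its size is at most
$$n^\ell(n+1)^{2\ell}\le n^{5\ell}\le e^{t/400}.$$
By Hoeffding's inequality, a fixed container holds $v_i$ for at least $t/10$ indices with probability at most $e^{-t/200}$. So the probability that some container does this is at most $e^{-t/400}\le n^{-5}\le1/100$.

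In every outcome, $\Gamma^+(I\cap(Z\cup Y))$ lies inside a container. To find it, start with $F=I\cap Z$, which has fewer than $\ell$ vertices. While some $y\in I\cap Y$ would increase $\mu(\Gamma^+(F))$ by more than $1/(40M)$, add $y$ to $F$. Since $F\subseteq I$ remains light, (4) allows at most $80M/k=\ell$ additions. The final $B(Y,F)$ is the required container.

If $i$ is free and $x_i\in Z\cup Y$, then $v_i$ lies in this container. Hence
$$\mathbb E\,\big|\{i\le t:x_i\in Z\cup Y\}\big|\le\frac t{10}+\frac t{100}+\frac t{60}<0.127\,t.$$
Because of the shuffle, $x_j,\dots,x_t$ all have the same distribution given $x_1,\dots,x_{j-1}$. Since $\ell\le t/1000$, it follows that
$$\Pr[x_j\in Z\cup Y]\le\frac{0.127\,t}{t-\ell}<\frac17.\qquad□$$

### 6.3 Analysis of Resample

The procedure takes $r\ell$ steps and draws $r\ell b$ probes. Call a probe *new* if it differs from all earlier probes.

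**Claim 13** *Each probe is new with probability at least $3/4$.*

*Proof.* Condition on the earlier phases, and consider a probe $z$ drawn at step $j$. The sequence $(x_1,\dots,x_{j-1},z)$ has the same distribution as $(x_1,\dots,x_j)$. So, except with probability $1/7$, we have $z\notin Z$ and $\pi_j(z)<1/M$.

Given everything drawn before it, $z$ has distribution $\pi_j$. So the probability that $\pi_j(z)<1/M$ and $z$ repeats a probe of the current phase is at most $\ell b/M=1/10$. Finally, $1/7+1/10<1/4$. □

Let $H(Q)$ be the entropy of $Q$, with natural logarithms. We use the chain rule for mutual information and Pinsker's inequality [7]. The latter says that two distributions with relative entropy $D$ have total variation distance at most $\sqrt{D/2}$.

**Claim 14** *The expected fraction of probes outside $\Gamma^+(Q)$ is at most $\sqrt{2H(Q)/(r\ell)}$.*

*Proof.* Number the steps $s=1,\dots,r\ell$. Let $\xi_s$ be the list of $b+1$ vertices drawn at step $s$, and let $J_s$ be the mutual information between $Q$ and $\xi_s$ given $\xi_1,\dots,\xi_{s-1}$. By the chain rule, $\sum_sJ_s\le H(Q)$.

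Fix $s$. Consider a second experiment in which $\xi_1,\dots,\xi_{s-1}$ are drawn as before, and then $Q$ and $\xi_s$ are drawn independently from their conditional distributions. The relative entropy of the real distribution of $(\xi_1,\dots,\xi_s,Q)$ with respect to this one is $J_s$. So the probability of any event differs between the two experiments by at most $\sqrt{J_s/2}$.

In the real experiment, $Q$ always covers the real center of step $s$. In the second experiment, it therefore misses that center with probability at most $\sqrt{J_s/2}$. The same bound holds there for each probe, because the $b+1$ vertices are identically distributed given $Q$ and the earlier steps. Returning to the real experiment, $Q$ misses each probe of step $s$ with probability at most $\sqrt{2J_s}$. Averaging over $s$ and using concavity of the square root proves the claim. □

*Proof of Theorem 3.* By (3), $|Q|\le m/(k\ln n)$. Counting the sets of at most this size gives
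$$H(Q)\le\frac{m\ln(n+1)}{k\ln n}\le\frac{2m}k.$$
If $2m/k>r\ell/32$, then $m>k^2\ell/384$, and (2) holds. Otherwise, Claim 14 shows that $Q$ misses at most a quarter of the probes in expectation. By Claim 13, there is then an outcome in which at least half of the probes are both new and covered by $Q$. These are distinct vertices and $Q$ is light, so
$$m\ge\frac{r\ell b}2=\frac{k^2\ell}{9600}.$$
Thus (2) holds in both cases. Since $\ell=\Omega(k/\ln n)$ and $k=\Omega(n/(m\ln n))$, it gives $m^4=\Omega(n^3/\ln^4n)$. This is the first statement of the theorem.

For the second we use [12, Theorem 2]. It states that if $f$ is nonnegative and nondecreasing and $m(G)\ge f(|V(G)|)$ for all $G$, then every $n$-vertex digraph without sources has a 2-kernel of size at most
$$n-\frac{\sqrt2-1}{3\sqrt2}\,f\big(\lceil(2-\sqrt2)n\rceil\big).$$
By the first statement, we may take $f(n)=\varepsilon n^{3/4}/(2+\ln n)$ for a small absolute constant $\varepsilon>0$. □
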